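# COMPETITIVE OPTIMALITY OVER ALL EVALUATION PERIODS

Claude

*Autonomous unpublished manuscript*

Bell and Cover showed that a log optimal investor who adds a private fair gamble beats any rival with probability at least 1/2 over a given stretch of time. We ask how much of this survives when one strategy must serve for many stretches at once. In a known market with $N$ periods, the best winning probability that can be guaranteed on every nonempty set of periods is $(\ln\ln N+O(1))/\ln N$. For intervals of consecutive periods the order is the same, but the guarantee is larger by a factor bounded away from 1 and asymptotically at most 2. For every bounded nondecreasing payoff function, the benefit of gambling vanishes at least at this rate. We also find the exact loss of growth rate needed to win each single period with a given probability.

(PORTFOLIO; GAME THEORY; LOG INVESTMENT; FAIR RANDOMIZATION)

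## 1. Introduction

Consider an investor whose record will be compared with a rival's, but who does not know which part of the record will be used. The market vectors $\mathbf X_1,\dots,\mathbf X_N\in\mathbf R_+^m$ have a known joint distribution and may be dependent. Let $\mathbf b_i^*$ be the conditionally log optimal portfolio for period $i$. We assume only that $\mathbf b_i^{*t}\mathbf X_i>0$ and that the usual optimality condition holds (Bell and Cover 1988, Algoet and Cover 1988):

$$E\big(\mathbf b^t\mathbf X_i/\mathbf b_i^{*t}\mathbf X_i\mid \mathbf X_1,\dots,\mathbf X_{i-1}\big)\le 1\quad\text{for every portfolio }\mathbf b. \tag{1.1}$$

A random variable is *fair* if it is nonnegative with mean at most 1. In period $i$, player 1 multiplies his capital by a fair gamble $W_i$ and invests it in a portfolio $\mathbf b_i$. He may choose the portfolio and the law of the gamble using the past of the market and his own earlier draws. Given these, the gamble is independent of the market. His return $W_i\mathbf b_i^t\mathbf X_i$ must be positive, so that returns in later periods are defined.

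Player 2 has the same opportunities and may also go broke. The players have independent sources of randomness, and neither observes the other.

Both players know a family $\mathcal F$ of nonempty subsets of $\{1,\dots,N\}$. Player 2 secretly selects $A\in\mathcal F$ before play begins. Let $S_1(A)$ and $S_2(A)$ be the products of the players' returns over the periods in $A$. For a bounded nondecreasing $\phi$, extended to $\infty$ by its limit, player 1 can guarantee

$$v_\phi(\mathcal F)=\sup_{\text{player 1}}\ \min_{A\in\mathcal F}\ \inf_{\text{player 2}}E\phi\big(S_1(A)/S_2(A)\big). \tag{1.2}$$

We write $p(\mathcal F)$ for this quantity when the payoff is $P(S_1(A)>S_2(A))$.

If every set in $\mathcal F$ has the form $\{1,\dots,n\}$, then $p(\mathcal F)=1/2$, by Bell and Cover (1980, 1988). A single initial gamble, uniform on $[0,2]$ and followed by $\mathbf b^*$, works for all ending dates. They concluded that short-term and long-run performance need not conflict. We shall see that the picture changes when the starting date can also vary.

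Let $\mathcal A_N$ be the family of all nonempty sets of periods, and $\mathcal I_N$ the family of intervals. We prove that

$$p(\mathcal A_N)=\frac{\ln\ln N+O(1)}{\ln N}, \tag{1.3}$$

and that, for an absolute constant $\gamma>0$ and all large $N$,

$$(1+\gamma)\frac{\ln\ln N}{\ln N}\le p(\mathcal I_N)\le\frac{2\ln\ln N+O(1)}{\ln N}. \tag{1.4}$$

For every nondecreasing $\phi$ with values in $[0,1]$, the same upper bounds apply to the advantage of the best strategy over $\mathbf b^*$ used without gambles.

In §2 we remove the market from the problem. §3 treats single periods. §4 proves (1.3), and §§5 and 6 prove the two halves of (1.4).

Garivaltis (2018, 2019) extended the Bell–Cover theorem to continuous time. The closest work to ours is that of Ramdas (2026). He shows that the guarantee 1/2 holds at stopping times independent of the initial gamble, and can fail at stopping times that see it. He also observes that repeating the uniform gamble lowers the growth rate by $1-\ln2$. His comparisons all start at time zero. In our game the set $A$ does not depend on player 1's gambles, and the guarantee still tends to zero.

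Several ingredients are borrowed. Windows whose lengths are uniform on a logarithmic scale are used for prediction by Drucker (2013) and Qiao and Valiant (2019), where the optimal error has order $1/\ln N$. Gambles that usually win a little and occasionally lose everything appear in Bell and Cover (1980), and Foster and Young (2010) repeat them to imitate skill. The random clock in §6 is modeled on the skewed multifractal random walk of Pochart and Bouchaud (2002).

## 2. The Primitive Game with Many Periods

DEFINITION. Positive random variables $R_1,\dots,R_N$ form a *fair sequence* if $E(R_i\mid R_1,\dots,R_{i-1})\le1$ for all $i$. We write $R_A=\prod_{i\in A}R_i$.

LEMMA 1. *In every market satisfying* (1.1),

$$v_\phi(\mathcal F)=\sup_R\ \min_{A\in\mathcal F}\ \inf_Y E\phi(R_A/Y), \tag{2.1}$$

*where $R$ ranges over fair sequences and $Y$ over fair random variables independent of $R$.*

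PROOF. By (1.1), the relative returns $R_i=W_i\mathbf b_i^t\mathbf X_i/\mathbf b_i^{*t}\mathbf X_i$ of any strategy of player 1 form a fair sequence. If player 2 uses $\mathbf b^*$ and takes the gamble $Y$ in one period of $A$, the ratio in (1.2) is $R_A/Y$. This gives one inequality.

Conversely, player 1 may use $\mathbf b^*$ and take any fair sequence $R$, independent of the market, as his gambles. The product $Y$ of player 2's relative returns over $A$ is then independent of $R$. It is fair by (1.1) and successive conditioning. ∎

Thus the log optimal portfolio is always adequate, and only the gambles are in question. With no gambles, player 1 guarantees

$$u_\phi=\inf_{Y\text{ fair}}E\phi(1/Y)$$

on every set $A$. When the payoff is the probability of winning, $u_\phi=0$, however ties are scored.

LEMMA 2. *Let $\phi$ be nondecreasing with values in $[0,1]$, and let $\eta>0$. If $P(\ln R_A>\eta)\le\alpha$, then*

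$$\inf_YE\phi(R_A/Y)\le u_\phi+\alpha+\eta .$$

PROOF. Given a fair $Y_0$, let $Y=e^\eta Y_0$ with probability $e^{-\eta}$, and $Y=0$ otherwise. Then $Y$ is fair, and $R_A/Y\le1/Y_0$ outside an event of probability at most $\alpha+\eta$. ∎

We write $L=\ln N$ throughout. We shall use the inequality of Ville (1939): a nonnegative supermartingale starting at 1 ever reaches $x$ with probability at most $1/x$.

## 3. Single Periods and the Growth Rate

The simplest demand is to be competitive in each period separately. Its price is $-E\ln R_i$, the shortfall in expected log return relative to $\mathbf b_i^*$.

THEOREM 1. *Let $0<p\le1/2$. If a strategy wins on $A=\{i\}$ with probability at least $p$ against every rival, then*

$$-E\ln R_i\ge\Delta(p)=1+\ln(1-p)-\sqrt{1-2p}. \tag{3.1}$$

*There is a strategy that gives this guarantee in every period, with equality in* (3.1).

REMARK. We have $\Delta(1/2)=1-\ln2$, and $\Delta(p)\sim p^3/6$ as $p\to0$. Every positive guarantee for all single periods reduces the growth rate.

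PROOF. Put $s=\sqrt{1-2p}$ and $M=1/(1-p)=2/(1+s^2)$. Let $R^\circ=M\max(U,s)$, with $U$ uniform on $[0,1]$. Then

$$ER^\circ=1,\qquad E\ln R^\circ=\ln M-1+s=-\Delta(p),\qquad P(R^\circ\le y)\le y/M .$$

Hence $P(R^\circ>Y)\ge1-1/M=p$ for every independent fair $Y$. Independent copies of $R^\circ$ give the required strategy.

For the converse we may assume $p<1/2$, since $\Delta$ is continuous. Put $l=sM$ and

$$h(y)=1+\frac{2}{(M-l)^2}\Big(y-M-l\ln\frac yM\Big).$$

This function is convex, has its minimum at $l$, and satisfies $h(M)=1$. The inequality $h(l)\ge0$ reduces to $\ln(1/s)\ge(1-s^2)/(1+s^2)$, which is $x\ge\tanh x$ at $x=\ln(1/s)$.

Let $Y$ have an atom of mass $h(l)$ at 0 and density $h'$ on $[l,M]$. Then $EY=\int_l^Myh'(y)\,dy=1$. The distribution function of $Y$ is at most $h$ on $(0,\infty)$ and equals $h$ on $[l,M]$. Also $P(R^\circ\le y)=y/M$ on the support of $Y$. Therefore

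$$Eh(R_i)\ge P(R_i>Y)\ge p=P(R^\circ>Y)=Eh(R^\circ).$$

Since $ER_i\le ER^\circ$, it follows that $E\ln R_i\le E\ln R^\circ$. ∎

## 4. Arbitrary Sets of Periods

Gambles large enough to matter in one period are ruinous over many periods. Player 1 must therefore guess the size of $A$ on a logarithmic scale. The next two theorems determine how well he can do.

THEOREM 2. *There is an absolute constant $C$ such that $p(\mathcal A_N)\ge(\ln L-C)/L$ for all large $N$.*

PROOF. Let $f(j)=1/\max\{1,\ln(j/2)\}$, and define $\alpha$ by

$$\frac1\alpha=\int_0^{L+2e}f(j)\,dj=\frac L{\ln L}+O\Big(\frac L{\ln^2L}\Big).$$

Thus $\alpha=(\ln L+O(1))/L$. Player 1 draws $J$ with density $\alpha f$ on $[0,L+2e]$ and sets $r=e^{J-L-2e}$. Given $r$, the $R_i$ are independent, equal to $e^r$ with probability $e^{-r}$ and to 0 otherwise. We restore positivity at the end.

Let $|A|=k$, and put $\mu=L+2e-\ln k\in[2e,L+2e]$ and $z=rk=e^{J-\mu}$. Since $f$ is nonincreasing, $z$ has density at least $\alpha f(\mu)/z$ on $[e^{-\mu},1]$. Given $z$, we have $R_A=e^z>1+z$ with probability $e^{-z}\ge1-z$.

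For $y\ge0$, put $x=\max(y-1,e^{-\mu})$. Integrating over $x\le z\le1$ gives

$$P(R_A>y)\ge\alpha f(\mu)\big(\ln(1/x)-1\big).$$

This also holds when $x>1$, since the right side is then negative.

Let $\lambda=\mu/2$. We claim that $\ln(1/x)-1\ge\ln\lambda-\lambda(y-1)$. If $x=y-1$, this is $\ln(\lambda x)\le\lambda x-1$. If $x=e^{-\mu}$, it follows from $2\lambda-1\ge\lambda+\ln\lambda$. Since $f(\mu)\ln\lambda=1$, we obtain

$$P(R_A>y)\ge\alpha-\alpha f(\mu)\lambda\,(y-1)\qquad\text{for all }y\ge0. \tag{4.1}$$

Thus $P(R_A>Y)\ge\alpha$ for every independent fair $Y$.

Finally, replace $R_i$ by $(1-\epsilon)R_i+\epsilon$. This is a fair sequence whose product over $A$ is at least $(1-\epsilon)^NR_A$. Apply (4.1) at $y=(1-\epsilon)^{-N}Y$ and let $\epsilon\to0$. ∎

THEOREM 3. *There is an absolute constant $C$ such that, for all large $N$ and every nondecreasing $\phi$ with values in $[0,1]$,*

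$$u_\phi\le v_\phi(\mathcal A_N)\le u_\phi+\frac{\ln L+C}{L}.$$

We need two classical results. The first is the continuous-time form of the identity of Spitzer (1956); see Sato (1999, §45). Let $Z$ be a Lévy process, $T$ an independent exponential time with mean $\theta$, and $\bar Z=\sup_{t\le T}Z(t)$. Then, for $\lambda\ge0$,

$$Ee^{-\lambda\bar Z}=\exp\Big(-\int_{(0,\infty)}(1-e^{-\lambda x})\,\Pi(dx)\Big),\qquad \Pi(dx)=\int_0^\infty e^{-t/\theta}P(Z(t)\in dx)\frac{dt}t .$$

So $\bar Z$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\Pi$. If that sum is at most $\eta$, no point exceeds $\eta$. Hence

$$\int_0^\infty e^{-t/\theta}P(Z(t)>\eta)\frac{dt}t\le-\ln P(\bar Z\le\eta). \tag{4.2}$$

The second is the inequality of Dubins and Savage (1965). Suppose $\xi_i$ has conditional mean $\mu_i$ and conditional variance $\sigma_i^2$ given the past, and let $a,b>0$. Then

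$$P\Big(\sum_{i\le n}\xi_i\ge b+\sum_{i\le n}(\mu_i+a\sigma_i^2)\text{ for some }n\Big)\le\frac1{1+ab}. \tag{4.3}$$

PROOF OF THEOREM 3. Only the upper bound needs proof. Fix a fair sequence $R$, and put $x_i=\ln R_i$, $\eta=1/L$ and $\theta=L^{-3}$. Let $n_1(t),\dots,n_N(t)$ be independent Poisson processes of rate 1, independent of $R$. Define

$$A(t)=\{i:n_i(t)\ge1\},\qquad Z(t)=\sum_in_i(t)x_i .$$

Given $R$, the process $Z$ is a Lévy process, whatever the dependence among the $R_i$. It differs from $\ln R_{A(t)}$ only by counting some periods more than once.

We first bound the effect of these repetitions. For a fixed set $A$, put $S=\sum_Ax_i$ and $Q=\sum_Ax_i^2$. The product

$$\prod_{i\in A}\frac{1+R_i}2=e^{S/2}\prod_{i\in A}\cosh(x_i/2)$$

has mean at most 1. When $S\ge0$ it is at least $(1+S^2/8)(1+Q/8)$. Thus $E(S^2+Q;\,S\ge0)\le8$.

Given $A(t)=A$, the variables $d_i=n_i(t)-1$, $i\in A$, are i.i.d. and independent of $R$. For $t\le1$ they satisfy $Ed_i^2\le t^2/(1-e^{-t})\le2t$. The conditional second moment of $Z(t)-S=\sum_Ad_ix_i$, given also $R$, is therefore

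$$(Ed_i)^2S^2+(\operatorname{Var}d_i)\,Q\le2t(S^2+Q).$$

By Markov's inequality,

$$P\big(\ln R_{A(t)}>2\eta,\ Z(t)\le\eta\big)\le16t/\eta^2\qquad(t\le1). \tag{4.4}$$

Next let $\xi_i=\sqrt{R_i}-1$. Since $\xi_i+\xi_i^2/2=(R_i-1)/2$, we have $\mu_i+\sigma_i^2/2\le0$. By (4.3), the event $G=\{\sum_{i\le N}\xi_i\le L\}$ fails with probability at most $2/L$.

Condition on a value of $R$ in $G$. Then $Ee^{Z(t)/2}=\exp(t\sum\xi_i)\le e^{Lt}$, so $e^{Z(t)/2-Lt}$ is a supermartingale. For large $N$, Ville's inequality gives

$$P(\bar Z>\eta\mid R)\le Ee^{LT-\eta/2}=\frac{e^{-\eta/2}}{1-\eta^2}\le1-\frac\eta4 .$$

Applying (4.2) conditionally on $R$ and averaging over $G$, we find

$$\int_0^\infty e^{-t/\theta}P(Z(t)>\eta,\ G)\frac{dt}t\le\ln(4L). \tag{4.5}$$

Combining (4.4), (4.5) and the bound on $P(G^c)$ yields

$$\int_{1/N}^\theta e^{-t/\theta}P(\ln R_{A(t)}>2\eta)\frac{dt}t\le\ln(4L)+2+\frac{16}L. \tag{4.6}$$

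On the other hand, $P(A(t)\ne\emptyset)=1-e^{-Nt}$, so

$$\int_{1/N}^\theta e^{-t/\theta}P(A(t)\ne\emptyset)\frac{dt}t\ge\int_{1/N}^\theta\Big(1-\frac t\theta-e^{-Nt}\Big)\frac{dt}t\ge L-3\ln L-2. \tag{4.7}$$

The ratio of the left sides of (4.6) and (4.7) is a weighted average of $P(\ln R_A>2\eta)$ over nonempty sets $A$. For some $A$ this probability is therefore at most $(\ln L+O(1))/L$. Lemma 2 completes the proof. ∎

Theorems 2 and 3 together prove (1.3).

REMARK. The weights in this average depend only on $N$. Player 2 can draw $A$ from them without knowing player 1's strategy. The same is true in the next section.

## 5. Intervals

If player 2 must use consecutive periods, he can no longer create independent increments by sampling. A different argument loses only a factor of 2.

THEOREM 4. *There is an absolute constant $C$ such that, for all large $N$ and every nondecreasing $\phi$ with values in $[0,1]$,*

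$$u_\phi\le v_\phi(\mathcal I_N)\le u_\phi+\frac{2\ln L+C}L .$$

PROOF. Fix a fair sequence and $0<\eta\le1$. Put $Z_t=\ln(R_1\cdots R_t)$, with $Z_0=0$. We shall show that

$$\sum_{0\le s<t\le N}\frac{P(Z_t-Z_s>\eta)}{t-s}\le(N+1)\Big(4+\ln\frac{33}{\eta^2}\Big). \tag{5.1}$$

The weights $1/(t-s)$ add up to at least $(N+1)(L-1)$. So (5.1) with $\eta=1/L$, together with Lemma 2, proves the theorem.

Divide the dates $0,\dots,N$ into blocks. Block 0 starts at $t_0=0$. Block $j+1$ starts at the first date $t_{j+1}>t_j$, if there is one, with $|Z_{t_{j+1}}-Z_{t_j}|>\eta/2$. Let $\ell_j$ be the number of dates in block $j$, and let $j(t)$ be the block containing $t$. Within a block, the values of $Z$ differ by at most $\eta$.

Define

$$V_t=\frac{1+e^{Z_t-Z_{t_{j(t)}}}}2\prod_{j<j(t)}\frac{1+e^{Z_{t_{j+1}}-Z_{t_j}}}2 .$$

The ratio $V_t/V_{t-1}$ is a convex combination of 1 and $R_t$, with weights known at date $t-1$. Hence $V$ is a supermartingale.

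Write each factor as $(1+e^x)/2=e^{x/2}\cosh(x/2)$, and put $\kappa=\cosh(\eta/4)$. The hyperbolic cosine is at least $\kappa$ for each completed block, and lies in $[1,\kappa]$ for the current block. Thus

$$V_t/V_s\ge e^{(Z_t-Z_s)/2}\,\kappa^{\,j(t)-j(s)-1}\qquad(s\le t). \tag{5.2}$$

Let $H_s=\kappa\max_{t\ge s}V_t/V_s\ge1$. By Ville's inequality, $E\ln H_s\le\ln\kappa+1\le2$.

Now fix a sample path and a date $s$ in block $i$. Let $d(s)$ be the number of dates $t\ge s$ in that block. Let $g(s)$ be the number of dates $t>s$ with $Z_t-Z_s>\eta$. Each date counted by $g(s)$ lies in a later block, so $t-s\ge d(s)$. By (5.2), it also satisfies $H_s\kappa^{-(j(t)-i)}\ge1$. Therefore

$$d(s)+g(s)\le H_sK_i,\qquad\text{where }K_i=\sum_{j\ge i}\ell_j\kappa^{-(j-i)} .$$

It follows that

$$\sum_{t>s}\frac{\mathbf 1\{Z_t-Z_s>\eta\}}{t-s}\le1+\ln\frac{d(s)+g(s)}{d(s)}\le1+\ln H_s+\ln\frac{K_i}{d(s)}. \tag{5.3}$$

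As $s$ runs through block $i$, $d(s)$ takes each of the values $1,\dots,\ell_i$ once. Using $\ln\ell!\ge\ell\ln\ell-\ell$, and then Jensen's inequality, we get

$$\sum_s\ln\frac{K_{j(s)}}{d(s)}\le\sum_i\ell_i\Big(1+\ln\frac{K_i}{\ell_i}\Big)\le(N+1)\Big(1+\ln\frac{\sum_iK_i}{N+1}\Big).$$

Finally, $\kappa\ge1+\eta^2/32$ gives $\sum_iK_i\le(N+1)/(1-\kappa^{-1})\le33(N+1)/\eta^2$. Summing (5.3) over $s$ and taking expectations proves (5.1). ∎

COROLLARY. *Suppose the market continues forever and player 2 may select any finite interval. For every bounded nondecreasing $\phi$, the largest payoff player 1 can guarantee is $u_\phi$, and the log optimal portfolio without gambles attains it.*

PROOF. Rescale $\phi$, apply Theorem 4 to the first $N$ periods, and let $N\to\infty$. ∎

In particular, for such $\phi$, one strategy secures the value of the Bell–Cover game on every interval if and only if player 1 can secure that value without randomizing.

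## 6. Example: Gambling More Slowly After Gains

One might expect the factor 2 in Theorem 4 to be replaceable by 1. It is not. On intervals, player 1 profits from letting the pace of his gambling depend on his past luck.

THEOREM 5. *There is an absolute constant $\gamma>0$ such that $p(\mathcal I_N)\ge(1+\gamma)(\ln L)/L$ for all large $N$.*

Let $B$ be a two-sided Brownian motion with $B_0=0$, and put $Z_t=B_t-t/2$. For $\epsilon,\eta\in(0,1/2]$, define

$$\omega_t=\epsilon\int_{t-1}^t\frac{dB_u}{\sqrt{t-u+\eta^2}},\qquad w_t=e^{\omega_t-\sigma^2/2},\qquad\tau(t)=\int_0^tw_u\,du,$$

where $\sigma^2=\operatorname{Var}\omega_0=\epsilon^2\ln(1+\eta^{-2})$. Player 1's gambles will follow $e^Z$, reaching Brownian time $t$ after a number of periods proportional to $\tau(t)$. He thus lingers after gains.

LEMMA 3. *There are absolute constants $\epsilon,\gamma>0$ such that, whenever $\eta^2/\epsilon^4\le h\le\epsilon^4$,*

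$$E\Big(\frac{w_0w_h}{\tau(h)};\ Z_h>\eta\Big)\ge\frac{1/2+\gamma}h. \tag{6.1}$$

PROOF. All implied constants in this proof are absolute. Put

$$\bar\omega=\int_0^1\omega_{zh}\,dz,\qquad\Gamma=\omega_0+\omega_h-\bar\omega,\qquad D_z=\omega_{zh}-\bar\omega,\qquad D=\int_0^1e^{D_z}dz .$$

Then $w_0w_h/\tau(h)=e^{\Gamma-\sigma^2/2}/(hD)$. The event $Z_h>\eta$ is the event $\xi>\zeta$, where $\xi=B_h/\sqrt h$ and $\zeta=\eta/\sqrt h+\sqrt h/2=O(\epsilon^2)$. By the Cauchy–Schwarz inequality,

$$E(e^\Gamma/D;\ \xi>\zeta)\ge\frac{\big[E(e^\Gamma;\ \xi>\zeta)\big]^2}{\int_0^1E(e^{\Gamma+D_z};\ \xi>\zeta)\,dz}. \tag{6.2}$$

For a centered $G$ jointly Gaussian with $\xi$, we have

$$E(e^G;\ \xi>\zeta)=e^{\operatorname{Var}G/2}\,\Phi\big(\operatorname{Cov}(G,\xi)-\zeta\big),$$

where $\Phi$ is the standard normal distribution function. So it suffices to compute variances and covariances.

For $0\le t\le1$,

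$$\operatorname{Cov}(\omega_0,\omega_t)=2\epsilon^2\ln\frac{\sqrt{1-t+\eta^2}+\sqrt{1+\eta^2}}{\eta+\sqrt{t+\eta^2}}=\epsilon^2\ln\frac1{t+\eta^2}+O(\epsilon^2).$$

Put $\nu=\epsilon^2\ln(1/h)$. Each of $\operatorname{Cov}(\omega_0,\omega_h)$, $\operatorname{Cov}(\omega_{zh},\bar\omega)$ and $\operatorname{Var}\bar\omega$ then equals $\nu+O(\epsilon^2)$. Consequently

$$\operatorname{Var}\Gamma=2\sigma^2-\nu+O(\epsilon^2),$$

$$\operatorname{Var}(\Gamma+D_z)\le3\sigma^2-2\nu+2\epsilon^2\ln\frac1{z(1-z)}+O(\epsilon^2).$$

Also $\operatorname{Cov}(\omega_{zh},\xi)=2\epsilon\big(\sqrt{z+\eta^2/h}-\eta/\sqrt h\big)=2\epsilon\sqrt z+O(\epsilon^3)$. Hence

$$\operatorname{Cov}(\Gamma,\xi)=\tfrac23\epsilon+O(\epsilon^3),\qquad\operatorname{Cov}(D_z,\xi)=O(\epsilon),\qquad\int_0^1\operatorname{Cov}(D_z,\xi)\,dz=0 .$$

Let $c=2/(3\sqrt{2\pi})$. Expanding $\Phi$ about 0, the numerator in (6.2) equals

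$$e^{2\sigma^2-\nu}\big(\tfrac12+c\epsilon+O(\epsilon^2)\big)^2 .$$

Since $(z(1-z))^{-\epsilon^2}\ge1$ has integral $1+O(\epsilon^2)$, the denominator is at most

$$e^{3\sigma^2/2-\nu}\big(\tfrac12+c\epsilon+O(\epsilon^2)\big).$$

After multiplication by $e^{-\sigma^2/2}/h$, the exponential factors cancel. The left side of (6.1) is therefore at least $(\frac12+c\epsilon-O(\epsilon^2))/h$. Take $\epsilon$ small and $\gamma=c\epsilon/2$. ∎

PROOF OF THEOREM 5. Fix $\epsilon$ and $\gamma$ as in Lemma 3, and put $\eta=(\ln L)^3/L$ and $\Lambda=\sqrt L$. The process $w$ is positive and stationary, has mean 1, and has finite range of dependence. So $\tau(\infty)=\infty$ almost surely. Let $\rho$ be the inverse of $\tau$, and define

$$\tilde Z(a)=Z_{\rho(a)},\qquad d\tilde P=w_0\,dP .$$

Since $w_0$ depends only on the past at time 0, $(B_t)_{t\ge0}$ remains a Brownian motion under $\tilde P$, independent of that past. Each $\rho(a)$ is a stopping time, so $e^{\tilde Z}$ is a $\tilde P$-supermartingale.

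The increments of $\tilde Z$ are stationary under $\tilde P$. This is a standard property of time changes, which we verify. Let $F$ be a bounded functional of the Brownian increments, and let $F_t$ be its shift by $t$. By stationarity under $P$, for every $T>0$,

$$E(w_0F_{\rho(a)})=\frac1TE\int_0^Tw_tF_{\rho(\tau(t)+a)}\,dt=\frac1TE\int_a^{\tau(T)+a}F_{\rho(u)}\,du .$$

The last expression differs from its value at $a=0$ by at most $2a\sup|F|/T$. Letting $T\to\infty$ shows that $E(w_0F_{\rho(a)})$ does not depend on $a$.

The substitution $a=\tau(h)$ gives

$$I:=\int_{e^{-\Lambda}}^{e^\Lambda}\tilde P(\tilde Z(a)>\eta)\frac{da}a=\int_0^\infty E\Big(\frac{w_0w_h}{\tau(h)};\ Z_h>\eta,\ |\ln\tau(h)|\le\Lambda\Big)dh .$$

Restrict $h$ to $[\eta^2/\epsilon^4,\epsilon^4]$. Dropping the condition on $\tau(h)$ changes the integrand by at most $e^{-\Lambda}E[w_0w_h(1+\tau(h)^{-2})]$. By Jensen's inequality, $\tau(h)\ge he^{\bar\omega-\sigma^2/2}$. The error is thus at most $2e^{-\Lambda}h^{-2}e^{O(\sigma^2)}=e^{-\sqrt L}L^{O(1)}=o(1)$. Lemma 3 now yields

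$$I\ge(1+2\gamma)\ln(1/\eta)-O(1). \tag{6.3}$$

Player 1 proceeds as follows. With probability $q=1/\ln L$ he never gambles. Otherwise he draws $\ln r$ uniformly from $[-L-\Lambda,\Lambda]$, takes an independent $\tilde Z$ with its law under $\tilde P$, and uses

$$R_i=\exp\big(\tilde Z(ri)-\tilde Z(r(i-1))\big).$$

This is a fair sequence. For an interval $A$ of length $k\le N$, the range of $\ln(rk)$ contains $[-\Lambda,\Lambda]$. By stationarity and (6.3), for large $N$,

$$P(R_A>e^\eta)\ge\frac{(1-q)I}{L+2\Lambda}\ge\alpha:=(1+\gamma)\frac{\ln L}L .$$

Moreover $P(R_A=1)\ge q\ge\alpha/\eta$ for large $N$. Checking the ranges $y<1$, $1\le y\le1+\eta$ and $y>1+\eta$ separately, we find

$$P(R_A>y)\ge\alpha-\frac\alpha\eta(y-1)\qquad\text{for all }y\ge0 .$$

Hence $P(R_A>Y)\ge\alpha$ for every independent fair $Y$. ∎

## 7. Conclusions

The Bell–Cover solution consists of a portfolio and a gamble, and the two fare differently when the evaluation period is unknown. The log optimal portfolio remains adequate for every family of periods. The gamble is tied to a time scale. For bounded nondecreasing payoffs, its benefit over all intervals in $N$ periods is at most of order $\ln\ln N/\ln N$, and the probability of winning attains this order. With no bound on the dates, the benefit disappears and the unrandomized log optimal portfolio is maximin.

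For arbitrary sets of periods, the best winning probability is determined to within $O(1/\ln N)$. For intervals we have not found the leading constant. Our bounds place the lower and upper limits of $p(\mathcal I_N)\ln N/\ln\ln N$ in $(1,2]$.
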